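# When Do Two Missing Facts Have the Same Posterior? A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2019) stated that two missing facts have the same posterior in every Markov Logic Network exactly when an automorphism of the knowledge base maps one to the other. For marginal posteriors, we determine all observation schemas under which this test is correct, and we give the correct test for the others. The resulting decision problem is in P, is equivalent to graph isomorphism, or is complete for the exact counting class $\mathsf{C_=P}$. The last case includes the open-world setting of Zhang et al., even with one binary predicate. Hence no test in the polynomial hierarchy can repair their theorem unless the hierarchy collapses. For their stronger, joint notion of equal posteriors, we prove the theorem when a non-unary predicate is never observed. In general it fails there too, and the problem is coNP-hard.

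## 1 Introduction

A Markov Logic Network (MLN) [3] assigns a posterior probability to each fact missing from a knowledge base. Scalable inference methods let many missing facts share one representation. This raises a basic question: which facts can share a posterior, whatever the formulae and weights are?

The main theorem of Zhang et al. [1], restated as Theorem 5.1 of [2], answers that these are the facts related by an automorphism of the knowledge base. If so, graph isomorphism would be the only computational obstacle to an ideal embedding.

In this paper, we show that the answer depends on how the predicates are observed. A predicate may be fully observed, never observed, observed with one truth value only, or open, meaning that true, false and missing facts may all occur. We classify every combination, for all arities (Theorem 1). The central step shows that a single open predicate can encode arbitrary exact counting. We then treat the joint notion of equal posteriors given in a remark of [1] (Theorem 2).

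**Related work.** That automorphisms preserve marginals is the basis of lifted inference [4, 5]. We know of no complexity classification of the converse question. Our smallest counterexample is an instance of pseudosimilarity [6].

We reduce the question to the vanishing of a symmetrized product tensor. When the full symmetric group permutes the factors, vanishing has a combinatorial criterion [7], and equality follows from unique factorization [8]. We use the latter idea in our easiest case. $\mathsf{C_=P}$-completeness is known for the vanishing of quantum amplitudes [9] and of symmetric group characters [10], and we follow [10] in using it to rule out a combinatorial description. Our reduction borrows graph states [11], the reading of their overlaps with product states as partition functions [12], and the realization of groups by graphs [13, 14]. The new ingredient is a way to produce arbitrary integer amplitudes from the three values true, false and missing.

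## 2 Knowledge Bases, Schemas and Posteriors

**Knowledge base.** Fix finitely many predicates of positive arity. A knowledge base $K$ on a finite entity set $C$ gives each ground atom a value in $\{0,1,?\}$. Atoms with value $?$ are *latent*. A *world* has no latent atoms, and a *completion* of $K$ is a world that agrees with its observed values. We write $K_X^v$ for $K$ with the latent atom $X$ set to $v$.

The symmetric group $\mathfrak S_C$ acts on atoms and on knowledge bases, and $\cong$ means lying in the same orbit. The stabilizer of $K$ is the automorphism group of the factor graph used in [1].

**Markov Logic Networks.** An MLN is a finite set of formulae $f$, without quantifiers or constants, with real weights $w_f$. A world $W$ has weight
$$\omega(W)=\exp\Big(\sum_f w_fN_f(W)\Big),$$
where $N_f(W)$ counts the satisfying assignments of $f$. The posterior is $\omega$ normalized over the completions of $K$.

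**Definition 2.1 (Three equivalences).** Let $X,X'$ be latent atoms of the same predicate.

- They are **isomorphic** if an automorphism of $K$ maps $X$ to $X'$.
- They are **jointly equivalent**, written $X\equiv_j X'$, if the following holds in every MLN. For each list $X_1,\dots,X_k$ of latent atoms other than $X$, there is a list $X_1',\dots,X_k'$ of latent atoms other than $X'$ such that $(X,X_1,\dots,X_k)$ and $(X',X'_1,\dots,X'_k)$ have the same posterior law.
- They are **marginally equivalent**, written $X\equiv_m X'$, if $P(X=1\mid K)=P(X'=1\mid K)$ in every MLN.

Each relation implies the next. The joint relation is the one in the remark of [1]. The marginal relation is the relevant one for a model that outputs one probability per fact.

**Schema.** A schema gives each predicate $p$ a nonempty set $\mathrm{val}(p)\subseteq\{0,1,?\}$ of permitted values. It also names a query predicate $r$ with $?\in\mathrm{val}(r)$. We call $p$

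- **informative** if $|\mathrm{val}(p)|\ge2$,
- **open** if $|\mathrm{val}(p)|=3$,
- **hidden** if $\mathrm{val}(p)=\{?\}$.

In [1] every predicate is open. A knowledge graph that lists only true triples has $\mathrm{val}(p)=\{1,?\}$. In our decision problems the schema is fixed. The input is the table of values of $K$ and two latent $r$-atoms.

**Complexity.** GI is the graph isomorphism problem. A language is in $\mathsf{C_=P}$ if it reduces to asking whether a Boolean circuit accepts exactly half of its inputs. Equivalently, it is the zero set of a $\mathsf{GapP}$ function. The class $\mathsf{GapP}$ contains the polynomial-time integer functions and is closed under products and exponential sums [15]. All reductions are polynomial-time many-one.

## 3 Is Isomorphism the Right Test?

Our results can be summarized in two statements. Proofs are in Appendix A, and the counterexamples needed for Theorem 1 are in Appendix B.

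1. Isomorphism characterizes marginal equivalence for exactly two kinds of schema.
2. In the unrestricted setting, neither marginal nor joint equivalence has short certificates, unless the polynomial hierarchy collapses.

### 3.1 Marginals are governed by a symmetrized tensor

Let $V=\mathbb R^2$ have basis $e_0,e_1$, and put $e_?=e_0+e_1$. For $c:\Omega\to\{0,1,?\}$ define
$$[c]=\bigotimes_{u\in\Omega}e_{c(u)}\in V^{\otimes\Omega}.$$
Thus $[K]$ is the sum of $[W]$ over the completions $W$ of $K$. Permutations act by permuting tensor factors.

**Lemma 1.**

(a) *For either $v\in\{0,1\}$, we have $X\equiv_mX'$ if and only if*
$$\sum_{\pi\in\mathfrak S_C}\pi[K_X^v]=\sum_{\pi\in\mathfrak S_C}\pi[K_{X'}^v].\tag{1}$$

(b) *We have $X\equiv_jX'$ if and only if some permutation $\sigma$ of the latent atoms satisfies $\sigma X=X'$ and $\sigma W\cong W$ for every completion $W$.*

**Remark.** The proof uses only that weights are invariant under isomorphism and that conjunctions of atoms are allowed. Admitting equality or quantifiers therefore changes none of our results.

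### 3.2 Marginal equivalence has three levels of complexity

**Theorem 1.** *For every schema, marginal equivalence is characterized as follows. In Cases II–IV, some informative predicate has arity at least two.*

| Case | Schema | $X\equiv_mX'$ if and only if | Complexity |
|---|---|---|---|
| I | every informative predicate is unary | $X,X'$ are isomorphic | in $\mathsf P$ |
| II | no predicate is open, and $r$ is hidden | $X,X'$ are isomorphic | GI-complete |
| III | no predicate is open, and $\mathrm{val}(r)=\{v,?\}$ with $v\in\{0,1\}$ | $K_X^v\cong K_{X'}^v$ | GI-complete |
| IV | some predicate is open | (1) holds | $\mathsf{C_=P}$-complete |

*Every schema in Cases III and IV admits marginally equivalent atoms that are not isomorphic.*

Any two of $e_0,e_1,e_?$ are linearly independent, so without an open predicate, (1) only compares two orbits. An open predicate brings in the relation $e_?=e_0+e_1$, which lets different orbits cancel. We show that these cancellations can simulate any $\mathsf{GapP}$ function.

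**Corollary.** *In Case IV, marginal equivalence is not in the polynomial hierarchy $\mathsf{PH}$ unless $\mathsf{PH}$ collapses. Under the same assumption, no polynomial-time embedding gives equal codes to exactly the marginally equivalent atoms, even with an oracle for GI.*

Indeed, $\mathsf{PH}\subseteq\mathsf P^{\#\mathsf P}$ [16]. Answers to $\#\mathsf P$ queries can be guessed and then checked in $\mathsf{C_=P}$. So $\mathsf{C_=P}\subseteq\Sigma_k^p$ implies $\mathsf{PH}=\Sigma_{k+1}^p$.

### 3.3 Joint equivalence also goes beyond isomorphism

**Theorem 2.**

(a) *If some predicate of arity at least two has no observed fact in $K$, then $X\equiv_jX'$ if and only if $X,X'$ are isomorphic.*

(b) *Consider the schema with a binary predicate $\mathtt E$ and a unary query predicate $\mathtt S$, where $\mathrm{val}(\mathtt E)=\{0,1\}$ and $\mathrm{val}(\mathtt S)=\{1,?\}$. Joint equivalence does not imply isomorphism, and deciding it is coNP-hard.*

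(c) *For every schema, joint equivalence is in $\Sigma_3^p$.*

Three entities prove the first claim of (b). Let $\mathtt E$ be the fully observed directed triangle $0\to1\to2\to0$. Observe $\mathtt S(0)=1$, and leave $\mathtt S(1),\mathtt S(2)$ latent.

- The only automorphism is the identity, so the two latent atoms are not isomorphic.
- The worlds with $\mathtt S=\{0,1\}$ and $\mathtt S=\{0,2\}$ are rotations of each other. Exchanging the two latent atoms therefore preserves the posterior of every MLN.

So the theorem of [1] fails under both readings. Its proof finds an MLN in which the two atoms have different neighborhoods in the ground network, but this does not force different posteriors.

## 4 Conclusion

Sharing parameters along automorphisms is always sound. It captures all equalities of marginals exactly for the schemas in Cases I and II. With relational evidence and an open predicate, recognizing these equalities is as hard as exact counting. We leave open the exact complexity of joint equivalence, and the corresponding questions for approximate equality.

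## References

[1] Y. Zhang, X. Chen, Y. Yang, A. Ramamurthy, B. Li, Y. Qi, L. Song. Can graph neural networks help logic reasoning? arXiv:1906.02111, 2019.

[2] The same authors. Efficient probabilistic logic reasoning with graph neural networks. ICLR 2020. arXiv:2001.11850.

[3] M. Richardson, P. Domingos. Markov logic networks. *Machine Learning* 62, 2006.

[4] H. Bui, T. Huynh, S. Riedel. Automorphism groups of graphical models and lifted variational inference. arXiv:1207.4814.

[5] M. Niepert. Markov chains on orbits of permutation groups. arXiv:1206.5396.

[6] F. Harary, E. Palmer. On similar points of a graph. *J. Math. Mech.* 15, 1966.

[7] C. Gamas. Conditions for a symmetrized decomposable tensor to be zero. *Linear Algebra Appl.* 108, 1988.

[8] A. Berget. Equality of symmetrized tensors and the coordinate ring of the flag variety. arXiv:1005.3585.

[9] S. Fenner, F. Green, S. Homer, R. Pruim. Determining acceptance possibility for a quantum computation is hard for the polynomial hierarchy. *Proc. R. Soc. A* 455, 1999.

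[10] C. Ikenmeyer, I. Pak, G. Panova. Positivity of the symmetric group characters is as hard as the polynomial time hierarchy. arXiv:2207.05423.

[11] M. Hein, J. Eisert, H. Briegel. Multiparty entanglement in graph states. *Phys. Rev. A* 69, 2004.

[12] M. Van den Nest, W. Dür, H. Briegel. Classical spin models and the quantum-stabilizer formalism. *Phys. Rev. Lett.* 98, 2007.

[13] R. Frucht. Herstellung von Graphen mit vorgegebener abstrakter Gruppe. *Compositio Math.* 6, 1939.

[14] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[15] S. Fenner, L. Fortnow, S. Kurtz. Gap-definable counting classes. *J. Comput. Syst. Sci.* 48, 1994.

[16] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.* 20, 1991.

[17] L. Lovász. Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18, 1967.

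[18] G. Miller. Graph isomorphism, general remarks. *J. Comput. Syst. Sci.* 18, 1979.

[19] T. Schaefer. The complexity of satisfiability problems. STOC 1978.

# Appendix

## A Proofs of the Theorems

A *character* means a homomorphism $\chi:G\to\{\pm1\}$. If $G$ acts on $\Omega$, then
$$P_\chi=\frac1{|G|}\sum_{g\in G}\chi(g)\,g$$
projects $V^{\otimes\Omega}$ onto the vectors on which $G$ acts by $\chi$.

### A.1 Proof of Lemma 1

By Lovász's theorem [17], two finite relational structures are isomorphic if every finite structure has equally many homomorphisms to both. Up to a power of $|C|$, a nonconstant homomorphism count is $N_f$ for a conjunction $f$ of atoms. So finitely many conjunctions separate the isomorphism classes of worlds on $C$. Choose their weights outside finitely many hyperplanes, so that the resulting weight function $\omega_0$ takes distinct values on distinct classes.

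(a) Let $n_T$ and $n'_T$ count the completions of $K_X^v$ and $K_{X'}^v$ in the class $T$. For $W\in T$, the coefficient of $[W]$ on the left of (1) is $|\mathrm{Aut}(W)|\,n_T$. Hence (1) says that $n_T=n'_T$ for all $T$, which gives equal marginals in every MLN.

Conversely, suppose $X\equiv_mX'$. Multiplying the chosen weights by $k$ gives
$$\sum_T(n_T-n'_T)\,\omega_0(T)^k=0\qquad(k=1,2,\dots).$$
Vandermonde's determinant now yields $n_T=n_T'$.

(b) Such a $\sigma$ preserves every posterior, so it gives joint equivalence. Conversely, apply the definition to $\omega_0$ and a list of all latent atoms other than $X$, each taken once. Every completion has positive probability, so the primed list has no repetitions. The two lists thus define a permutation $\sigma$ with $\sigma X=X'$ and $\omega_0(\sigma W)=\omega_0(W)$ for all completions. Hence $\sigma W\cong W$. ∎

### A.2 Proof of Theorem 1, Cases I–III

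**Case I.** For $a\in C$, let $\ell_a$ be the tensor of the values of the unary atoms at $a$, with $\ell_a=1$ if there are no unary predicates. Two such tensors are proportional only if the values agree. Any permutation preserving the unary values is an automorphism. Each non-unary predicate other than $r$ contributes a nonzero invariant factor to (1), which we cancel. Assume (1) with $v=1$ and $X\ne X'$.

Suppose $X=r(a)$ and $X'=r(a')$ are unary. Symmetrization is then multiplication of linear forms in a polynomial ring. Cancelling common factors gives $\ell_a^+\ell_{a'}=\ell_a\ell_{a'}^+$, where $+$ means that $r$ has been set to $1$. Since $\ell_a^+$ is not proportional to $\ell_a$, unique factorization makes $\ell_{a'}$ proportional to $\ell_a$. So the transposition of $a$ and $a'$ is an automorphism.

Otherwise $r$ is hidden. Write $X=r(a_1,\dots,a_k)$ and $X'=r(a_1',\dots,a_k')$. Expand the $r$-factors in the basis $e_1,e_?$, and compare coefficients of the basis tensor having $e_1$ at $X$ alone:
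$$\sum_{\pi X=X}\pi\bigotimes_a\ell_a=\sum_{\pi X'=X}\pi\bigotimes_a\ell_a.$$
The left side is nonzero, so $a_i\mapsto a_i'$ is a well-defined partial bijection. At position $a_i$, the left side has the factor $\ell_{a_i}$ and the right side has the factor $\ell_{a_i'}$. These must be proportional. So the partial bijection preserves unary values and extends to an automorphism.

Isomorphism of $X,X'$ is decided in polynomial time by comparing the equality patterns and unary values of their arguments.

**The criteria in Cases II and III.** In Case II take $v=1$. For each predicate, choose two values that include all those it takes in $K_X^v$ and $K_{X'}^v$. The tensors of the knowledge bases using only these values form a basis, which $\mathfrak S_C$ permutes. So (1) holds exactly when $K_X^v\cong K_{X'}^v$.

If $r$ is hidden, such an isomorphism must send the only observed $r$-atom $X$ to $X'$, and it is an automorphism of $K$. In both cases the problem reduces to isomorphism of relational structures, and hence to GI [18].

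**Encoding a graph.** Abbreviate a *diagonal* atom $p(u,\dots,u)$ to $p(u)$. In Cases II–IV, fix an informative predicate $\mathtt E$ of arity at least two, and two values in $\mathrm{val}(\mathtt E)$. For a simple graph $F$, define $K_F$ on its vertices as follows.

- For adjacent $u,w$, the atom $\mathtt E(u,w,\dots,w)$ has the first value.
- All other non-diagonal $\mathtt E$-atoms have the second value.
- Every remaining atom has a permitted default value that depends only on its predicate. The default for $r$ is $?$.

This also makes sense when $\mathtt E=r$. The automorphisms of $K_F$ are those of $F$.

**GI-hardness.** Given graphs $F_1,F_2$, form their disjoint union. Add a vertex $q$ adjacent to all of $F_1$ and a vertex $q'$ adjacent to all of $F_2$, and call the result $F$. All diagonal $r$-atoms of $K_F$ are latent. So the criterion above holds for $r(q),r(q')$ exactly when an automorphism of $F$ sends $q$ to $q'$. This happens exactly when $F_1\cong F_2$. ∎

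### A.3 Proof of Theorem 1, Case IV

The squared norm of the difference of the two sides of (1) is
$$\sum_W\Big(\sum_\pi\big(\mathbf 1[\pi W\text{ completes }K_X^v]-\mathbf 1[\pi W\text{ completes }K_{X'}^v]\big)\Big)^2 .$$
This is a $\mathsf{GapP}$ function, so the problem is in $\mathsf{C_=P}$. We prove hardness in four steps.

#### Step 1: From groups to knowledge bases

A *group system* consists of finite groups $G_i$ acting on disjoint, possibly empty, sets $\Omega_i$, together with constraints given by subgroups $L_j\le\prod_{i\in I_j}G_i$. All of these are listed explicitly. Its *solution group* $\Gamma\le\prod_iG_i$ consists of the tuples that satisfy every constraint.

**Lemma 2.** *From a group system one can construct in polynomial time a simple graph $F$ whose vertices include $\bigcup_i\Omega_i$, with the following property. Its automorphisms preserve each $\Omega_i$ and induce on $\bigcup_i\Omega_i$ exactly the permutations induced by $\Gamma$.*

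*Proof.* Take as points the disjoint union of all $G_i$, $\Omega_i$ and $L_j$, and give each of these sets its own color. Add the following labeled arcs:

- $g\to gs$ with label $(i,s)$, for $g,s\in G_i$ and $s\ne1$;
- $g\to gu$ with label $u$, for $g\in G_i$ and $u\in\Omega_i$;
- $l\to l_i$ with one further label, for $l\in L_j$ and $i\in I_j$.

The first family forces an automorphism to act on $G_i$ as left multiplication by some $\gamma_i$. The second forces it to act on $\Omega_i$ by $\gamma_i$. The third forces it to act on $L_j$ as left multiplication by $(\gamma_i)_{i\in I_j}$, which is possible exactly when this tuple lies in $L_j$. So this structure has automorphism group $\Gamma$.

Now number the colors and labels by positive integers. At each point attach a new triangle and a pendant path whose length is its color. Replace each arc $u\to w$ by a new path $u,a,b,w$, with a pendant path at $a$ whose length is the label.

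The points are exactly the vertices of degree at least three that lie on a triangle. The components left after deleting them, with their attachments, determine the colors, arcs and labels. Hence the automorphisms of the graph induce exactly the automorphisms of the structure. ∎

**Lemma 3.** *Fix a schema in Case IV. Suppose a group system has $\bigcup_i\Omega_i=\Omega\sqcup\{q,q'\}$, with both parts invariant under $\Gamma$. Let $\chi$ be the character of $\Gamma$ that is $-1$ on the elements exchanging $q,q'$. Given $c:\Omega\to\{0,1,?\}$, one can construct in polynomial time a knowledge base in which*
$$r(q)\equiv_m r(q')\iff P_\chi[c]=0 .$$

*Proof.* Take $F$ from Lemma 2 and an open predicate $\mathtt S$. Modify $K_F$ by setting $\mathtt S(u)=c(u)$ for $u\in\Omega$. The predicates $\mathtt E,\mathtt S,r$ may coincide, because their roles use disjoint sets of atoms.

Let $[F]$ be the tensor of the non-diagonal $\mathtt E$-atoms. Then
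$$[K^1_{r(q)}]-[K^1_{r(q')}]=[F]\otimes\delta,\qquad \delta=[c]\otimes(e_1\otimes e_?-e_?\otimes e_1)\otimes\theta,$$
where $\theta\neq0$ collects the remaining atoms and is fixed by $\mathrm{Aut}(F)$.

Only two values occur in $[F]$. So the tensors $\pi[F]$, one for each coset $\pi\,\mathrm{Aut}(F)$, are linearly independent. Thus (1) is equivalent to $\sum_{\gamma\in\mathrm{Aut}(F)}\gamma\delta=0$. The middle factor of $\delta$ is nonzero and changes sign when $q,q'$ are exchanged. Since $\mathrm{Aut}(F)$ and $\Gamma$ induce the same permutation group on $\Omega\sqcup\{q,q'\}$, the sum vanishes exactly when $P_\chi[c]=0$. ∎

#### Step 2: A hard signed sum

Let $Q$ be a simple graph on $\{1,\dots,m\}$, with two integers $t_i(0),t_i(1)$ at each vertex. Put
$$\Phi(Q,t)=\sum_{z\in\{0,1\}^m}\ \prod_it_i(z_i)\prod_{ij\in E(Q)}(-1)^{z_iz_j}.$$

**Lemma 4.** *There is a constant $n\ge2$ such that deciding $\Phi(Q,t)=0$ is $\mathsf{C_=P}$-hard when all degrees lie between $1$ and $n$ and all weights have absolute value at most $n$.*

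*Proof.* Take a Boolean circuit. We may assume that fan-in and fan-out are at most two and that every input is used. Introduce a variable for each input and gate, and express each gate by clauses of width at most three. Every variable then occurs a bounded, positive number of times.

Let $z_0$ be the output variable. The circuit accepts half of its inputs exactly when the sum of $(-1)^{z_0}$ over the satisfying assignments is zero. Write this as a sum over all assignments, with one indicator factor per clause.

For each clause use a fresh variable $y$ and the identity
$$\mathbf 1[l_1\lor\dots\lor l_k]=\sum_{y\in\{0,1\}}(-1)^{1-y}\prod_{i=1}^k\mathbf 1[y\lor\lnot l_i].$$
For each resulting two-literal clause use fresh variables $u,w$ and the identity
$$-120\cdot\mathbf 1[a\lor b]=(5-8a)(5-9b)\sum_{u,w\in\{0,1\}}2^u3^w(-1)^{au+uw+wb}.$$
To check it, note that the inner sum equals $0,8,6,-10$ at $(a,b)=(0,0),(1,0),(0,1),(1,1)$. For a negative literal $a=1-z$, write $(-1)^{au}=(-1)^u(-1)^{zu}$, and likewise for $b$.

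Collect all one-variable factors into the weights $t_i$. The original sum, times a power of $-120$, now has the form $\Phi(Q,t)$. Freshness makes $Q$ simple, and bounded occurrence bounds the degrees and weights. ∎

#### Step 3: Integer amplitudes from three truth values

Let $D$ be the group of the eight signed $2\times2$ permutation matrices.

**Lemma 5.** *For each $n\ge2$ there are a finite group $G$ acting on a finite set $\Omega_*$, a surjective homomorphism $\rho:G\to D$, and independent vectors $b_0,b_1\in V^{\otimes\Omega_*}$ with these properties.*

(i) *$G$ preserves the span of $b_0,b_1$ and acts on it by the matrices $\rho(g)$.*

(ii) *Let $N=\rho^{-1}\{\pm I\}$, and define the character $\nu$ of $N$ by $\rho(g)=\nu(g)I$. For all integers $t_0,t_1\in[-n,n]$, some $c:\Omega_*\to\{0,1,?\}$ satisfies $P_\nu[c]=t_0b_0+t_1b_1$.*

*Proof.* Write $\cdot$ and $\wedge$ for the averaged symmetric and antisymmetric tensor products. Characters $\chi$ of $G'$ and $\psi$ of $\mathfrak S_k$ define a character of the wreath product $G'\wr\mathfrak S_k$ by
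$$(g_1,\dots,g_k;s)\mapsto\psi(s)\prod_i\chi(g_i).$$
Its projector applies $P_\chi$ to each of the $k$ copies, and then $P_\psi$ across the copies. We build the gadget in three layers.

**Blocks.** A block is an $n\times n$ array. The group $G_1=\mathfrak S_n\wr\mathfrak S_n$ permutes each row separately and permutes the rows. Let $\chi_1$ be the sign of the permutation of rows. Then
$$P_{\chi_1}[c]=f_1\wedge\dots\wedge f_n,$$
where $f_i$ is the product of the entries of row $i$, viewed as a form of degree $n$ in $x=e_1$ and $y=e_0$.

Fill the first $n-1$ rows so as to give $x^n,x^{n-1}y,\dots,x^2y^{n-2}$. The wedge then depends only on $f_n$ modulo $x^2$. Let $a$ and $b$ be its values for $f_n=xy^{n-1}$ and $f_n=y^n$. They are independent, since the monomials form a basis. For $0\le s\le n$, a last row with $s$ missing values and $n-s$ zeros gives
$$f_n=(x+y)^sy^{n-s}\equiv y^n+sxy^{n-1}\pmod{x^2}.$$
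So a block can project to $a$, or to $b+sa$ for any such $s$.

**Slots.** A slot is two pairs of blocks, with group $G_2=(G_1\wr\mathfrak S_2)\wr\mathfrak S_2$. Extend $\chi_1$ to it in two ways:

- $\chi_\alpha$ uses the trivial character on the inner $\mathfrak S_2$ and the sign on the outer one;
- $\chi_\beta$ uses the sign on the inner $\mathfrak S_2$ and the trivial character on the outer one.

The map $(\chi_\alpha,\chi_\beta)$ is onto $\{\pm1\}^2$. Fill the four blocks so that they project to $a,\ b+sa,\ a,\ b+s'a$. Then
$$P_{\chi_\alpha}[c]=\big(a\cdot(b+sa)\big)\wedge\big(a\cdot(b+s'a)\big)=(s'-s)\,\alpha,$$
$$P_{\chi_\beta}[c]=\big(a\wedge(b+sa)\big)\cdot\big(a\wedge(b+s'a)\big)=\beta,$$
where $\alpha=(a\cdot b)\wedge(a\cdot a)$ and $\beta=(a\wedge b)\cdot(a\wedge b)$. Both vectors are nonzero. The group $G_2$ acts on them by the distinct characters $\chi_\alpha,\chi_\beta$, so they are independent. The difference $s'-s$ can be any integer in $[-n,n]$.

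**The gadget.** Take two slots, with $G=G_2\wr\mathfrak S_2$. Put $b_0=\alpha\otimes\beta$ and $b_1=\beta\otimes\alpha$. Exchanging the slots exchanges $b_0$ and $b_1$. An element $(g,g')\in G_2^2$ acts by $\mathrm{diag}(\lambda_0,\lambda_1)$, where
$$\lambda_0=\chi_\alpha(g)\chi_\beta(g'),\qquad\lambda_1=\chi_\beta(g)\chi_\alpha(g').$$
All four sign patterns occur. This gives (i) and the surjectivity of $\rho$.

The group $N$ is the index-two subgroup of $G_2^2$ on which $\lambda_0=\lambda_1$. The function $\lambda_0+\lambda_1$ equals $2\nu$ on $N$ and vanishes on the rest of $G_2^2$. Therefore
$$P_\nu=P_{\chi_\alpha}\otimes P_{\chi_\beta}+P_{\chi_\beta}\otimes P_{\chi_\alpha}.$$
Filling the first slot with $s'-s=t_0$ and the second with $s'-s=t_1$ gives (ii). ∎

#### Step 4: Joining the gadgets

Fix $n$ as in Lemma 4. The gadget of Lemma 5 then has constant size. Identify the span of $b_0,b_1$ with $\mathbb R^2$, and declare this basis orthonormal. Put
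$$\mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\mathsf H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Then $\mathsf H^2=2I$ and $\mathsf{XH}=\mathsf{HZ}$.

Let $(Q,t)$ be an instance from Lemma 4. For each vertex $i$, define the linear map
$$J_i:\mathbb R^2\to\bigotimes_{e\ni i}\mathbb R^2,\qquad J_ib_s=b_s\otimes\dots\otimes b_s\quad(s=0,1).$$
Our group system has the following variables:

- for each vertex $i$, an element $\gamma_i\in G$ acting on its own copy of $\Omega_*$, and a sign $\varepsilon_i$;
- for each edge $e$ and endpoint $i$, an element $g_{i,e}\in D$.

The constraints are
$$g_{i,e}\,\mathsf H=\mathsf H\,g_{j,e}\qquad\text{for each edge }e=ij,\tag{2}$$
$$\Big(\bigotimes_{e\ni i}g_{i,e}\Big)J_i=\varepsilon_i\,J_i\,\rho(\gamma_i)\qquad\text{for each vertex }i.\tag{3}$$
Condition (2) is symmetric in $i,j$, since $\mathsf H^2=2I$. Each condition holds at the identity and is closed under multiplication, so it defines a subgroup of bounded size.

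Add sign variables for the partial products $\varepsilon_1\cdots\varepsilon_i$, using constraints on at most three variables. Let the last one act on a new pair $\{q,q'\}$, with $-1$ as the exchange. The character of Lemma 3 is then $\chi=\prod_i\varepsilon_i$. On the $i$-th copy of $\Omega_*$, let $c$ be the filling from Lemma 5 with amplitudes $t_i(0),t_i(1)$.

**Claim.** $P_\chi[c]=0$ if and only if $\Phi(Q,t)=0$.

*Proof of claim.* The solution group $\Gamma$ contains a copy of $N^m$: take $\gamma_i\in N$, $\varepsilon_i=\nu(\gamma_i)$ and all $g_{i,e}=I$. On this subgroup $\chi=\prod_i\nu(\gamma_i)$. Averaging over it first gives
$$P_\chi[c]=P_\chi\tau,\qquad\tau=\bigotimes_i\big(t_i(0)b_0+t_i(1)b_1\big).$$
The vector $\tau$ lies in the space $U$ with orthonormal basis $b_z=\bigotimes_ib_{z_i}$, for $z\in\{0,1\}^m$. An element of $\Gamma$ acts on $U$ by the orthogonal map $R=\bigotimes_i\rho(\gamma_i)$. So $P_\chi$ restricts to an orthogonal projection on $U$. We show that its image is the line through the graph state
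$$\varphi=\sum_z\ \prod_{ij\in E(Q)}(-1)^{z_iz_j}\ b_z .$$

For each edge $e=ij$, let $h_e\in\mathbb R^2\otimes\mathbb R^2$ have coefficient matrix $\mathsf H$. By (2) and orthogonality, $g_{i,e}\mathsf Hg_{j,e}^{\top}=\mathsf H$. Thus $g=\bigotimes_{i,e}g_{i,e}$ fixes $h=\bigotimes_eh_e$.

With $J=\bigotimes_iJ_i$ we have $\varphi=J^\top h$, and (3) gives $gJ=\chi JR$. Transpose this identity and apply it to $h$. The result is $\varphi=\chi R^{-1}\varphi$. So $\Gamma$ acts on $\varphi$ by $\chi$.

For uniqueness, fix a vertex $i$. On every edge $e=ij$ take $g_{i,e}=\mathsf X$ and $g_{j,e}=\mathsf Z$. Since $\rho$ is onto, we can choose $\rho(\gamma_i)=\mathsf X$, and $\rho(\gamma_j)=\mathsf Z$ for each neighbor $j$. Set all other variables, including the signs, to the identity.

Condition (2) holds because $\mathsf{XH}=\mathsf{HZ}$. Condition (3) holds at $i$ because every factor is flipped. It holds at a neighbor because exactly one factor there is $\mathsf Z$. This element has $\chi=1$, so it fixes every vector in $P_\chi U$. For such a vector, the coefficient at $z$ therefore determines the coefficient at $z$ with bit $i$ flipped. This holds for all $i$, so $P_\chi U$ has dimension one.

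Finally, $\|\varphi\|^2=2^m$ and $\langle\tau,\varphi\rangle=\Phi(Q,t)$. Hence
$$P_\chi[c]=2^{-m}\,\Phi(Q,t)\,\varphi,$$
which proves the claim.

The group system has $O(m)$ variables and constraints, each of bounded size. The claim and Lemmas 3 and 4 thus give $\mathsf{C_=P}$-hardness for every schema in Case IV. ∎

### A.4 Proof of Theorem 2

**(a)** Isomorphic atoms are always jointly equivalent. For the converse, let $\mathtt T$ be the unobserved predicate, and take $\sigma$ from Lemma 1(b).

Completions with a single true latent atom show that $\sigma$ permutes the $\mathtt T$-atoms and preserves diagonality among them. Define $\pi\in\mathfrak S_C$ by $\sigma\mathtt T(u)=\mathtt T(\pi u)$.

Let $A$ be a non-diagonal $\mathtt T$-atom with $i$-th argument $u$. Some permutation of $C$ carries $\{\mathtt T(u),A\}$ to $\{\mathtt T(\pi u),\sigma A\}$. It must match the diagonal atoms, so the $i$-th argument of $\sigma A$ is $\pi u$. Thus $\sigma$ and $\pi$ agree on all $\mathtt T$-atoms.

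Order $C$ linearly, and consider the completions $W$ whose true $\mathtt T$-atoms are the $\mathtt T(u,w,\dots,w)$ with $u<w$. A finite linear order is rigid, so the isomorphism from $W$ to $\sigma W$ must be $\pi$. Hence
$$(\sigma W)(\pi A)=W(A)\qquad\text{for every atom }A.$$
As $W$ varies, $\sigma W$ takes all combinations of values on the latent atoms outside $\mathtt T$.

If $A$ is observed, the right side is constant, so $\pi A$ is observed with the same value. Thus $\pi$ is an automorphism of $K$. If $A$ is latent and outside $\mathtt T$, the right side equals $(\sigma W)(\sigma A)$, which forces $\pi A=\sigma A$. So $\pi$ and $\sigma$ agree on all latent atoms, and $\pi X=X'$.

**(b)** The example in Section 3.3 proves the first claim. For hardness we use positive 1-in-3-SAT, which is NP-complete [19]. Given triples $(a_j,b_j,c_j)$ of variables, for $1\le j\le m$, it asks for an assignment $y$ that makes exactly one variable of each triple true. Equivalently, for all $j$,
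$$y_{a_j}+y_{b_j}+y_{c_j}=1\ \text{ over }\mathbb F_2,\qquad(y_{a_j},y_{b_j})\ne(1,1).$$
If the linear equations are inconsistent, output the example of Section 3.3. Otherwise, the vectors $(y_{a_j},y_{b_j})_j$ arising from their solutions form an affine space $z_0+L\subseteq\mathbb F_2^{2m}$, which Gaussian elimination finds.

Let $B=\mathfrak S_2\wr\mathfrak S_2$ act on four points. Let $p:B\to\mathbb F_2^2$ record the parity of the inner exchanges and the outer exchange. On $V^{\otimes4}$, the projectors of the characters $(-1)^{z\cdot p}$ have images
$$\mathrm{Sym}^2\mathrm{Sym}^2V,\qquad\mathrm{Sym}^2\Lambda^2V,\qquad\Lambda^2\mathrm{Sym}^2V,\qquad\Lambda^2\Lambda^2V .$$
Only the last, which belongs to $z=(1,1)$, is zero.

Let $B^m$ act on a set $\Omega$ of $4m$ points, and apply $p$ coordinatewise. Define
$$\Gamma_0=\{d\in B^m:p(d)\perp L\},\qquad\chi(d)=(-1)^{z_0\cdot p(d)}.$$
By orthogonality of characters, the projector $P_\chi$ of $\Gamma_0$ is the sum, over $z\in z_0+L$, of the projectors of the characters $(-1)^{z\cdot p}$ of $B^m$. These projectors annihilate one another. So $P_\chi=0$ exactly when the instance is unsatisfiable.

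Identify a subset $h\subseteq\Omega$ with its indicator function. The tensors $[h]$ form a basis, and $P_\chi[h]=0$ exactly when $\chi$ is nontrivial on the stabilizer of $h$. Unsatisfiability is therefore equivalent to:

> $(*)$ Every $h\subseteq\Omega$ is fixed by some $d\in\Gamma_0$ with $\chi(d)=-1$.

Add a variable $k\in\mathbb Z_4$, acting on a new copy of $\mathbb Z_4$ by translation, with the constraint $(-1)^k=\chi(d)$. All constraints are parity equations, so partial sums split them into constraints on at most three variables. Apply Lemma 2, and let $\mathtt E$ be the fully observed adjacency relation of the resulting graph.

Leave $\mathtt S$ latent on $\Omega$ and on $1,2,3\in\mathbb Z_4$, and observe it as true elsewhere. Put $X=\mathtt S(1)$ and $X'=\mathtt S(3)$. A completion is a pair $(h,T)$ with $h\subseteq\Omega$ and $0\in T\subseteq\mathbb Z_4$. The completions isomorphic to it are those of the form $(dh,T+k)$ with $d\in\Gamma_0$ and $\chi(d)=(-1)^k$.

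Suppose $(*)$ holds, and let $\sigma$ be the transposition of $X$ and $X'$. It sends $(h,T)$ to $(h,-T)$. Every subset $T$ of $\mathbb Z_4$ satisfies $-T=T+k$ for some $k$. Take $d=1$ if $k$ is even, and take $d$ from $(*)$ if $k$ is odd. This gives $(h,T)\cong(h,-T)$, so $X\equiv_jX'$.

Conversely, suppose $X\equiv_jX'$, and take $\sigma$ from Lemma 1(b). Completions with a single true latent atom show that $\sigma$ preserves the atoms on $\Omega$. So for every $h$,
$$(h,\{0\})\cong(\sigma h,\{0\}),\qquad(h,\{0,1\})\cong(\sigma h,\{0,3\}).$$
The first isomorphism has $k=0$ and the second has $k=3$. Thus $dh=d'h$ for some $d,d'\in\Gamma_0$ with $\chi(d)=1$ and $\chi(d')=-1$. The element $d^{-1}d'$ proves $(*)$.

Hence $X\equiv_jX'$ exactly when the instance is unsatisfiable.

**(c)** The criterion of Lemma 1(b) has the form $\exists\sigma\,\forall W\,\exists\pi$, followed by a polynomial-time check. ∎

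## B Counterexamples for Every Schema in Cases III and IV

These two constructions prove the last sentence of Theorem 1.

### B.1 Case III

Apply Lemma 2 to $\mathbb Z_3$ acting on itself. Modify $K_F$ by setting $r(0)=v$, and put $X=r(1)$ and $X'=r(2)$. Translation by $-1$ carries $\{0,1\}$ to $\{0,2\}$. So $K_X^v\cong K_{X'}^v$, and $X\equiv_mX'$.

An automorphism of $K$ acts on $\mathbb Z_3$ as a translation fixing $0$. It therefore fixes $1$, and the two atoms are not isomorphic.

### B.2 Case IV

Let $\mathfrak S_3$ act naturally on a three-point set $\Omega$, and on $\{q,q'\}$ through the sign. Apply Lemma 3 with $c=(0,1,?)$. Since
$$P_\chi[c]=e_0\wedge e_1\wedge(e_0+e_1)=0,$$
we have $r(q)\equiv_mr(q')$.

The three values of $c$ are distinct, so every automorphism of the knowledge base fixes $\Omega$ pointwise. It therefore fixes $q$, and the two atoms are not isomorphic. ∎
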